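# Piecewise Linear Decision Rules for the Triangular E Model with Binding Sign Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines when the piecewise linearity theorem of Charnes and Kirby holds for the n-period triangular E model with independent continuous random variables. Under a forest condition on the coefficients, every decision rule can be replaced by one of the Charnes–Kirby form with the same objective value and constraint probabilities, whether or not the sign constraints bind. For affine data with a random term in every period after the first, the condition is also necessary for the form to be optimal in all instances.

In the cumulative covering model with nonnegative decisions, positive prices, probability levels below one and strictly totally positive densities, every optimal rule uses at most $r_t$ target levels in period $t\ge2$. Here $r_t$ is the number of periods until the price is again at or below its current value, or the horizon ends. This bound is attained.

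## 1. INTRODUCTION

Charnes and Kirby [1] studied an n-period E model in which each period contributes one chance constraint and one sign constraint $P(X_j\ge0)\ge\beta_j$. Their Theorem 3 asserts that an optimal $X_j$ either vanishes or, on each of countably many pieces, sets the known part of the $j$th constraint to a target level. For independent random variables the targets are constants. Their reduction to $n$ one-variable problems (Theorem 6) also requires that no sign constraint be tight.

Such assertions cannot hold in general. Walkup and Wets [2] proved piecewise linearity for two-stage recourse problems with random right-hand sides, and gave a three-stage counterexample that they also recast as a chance-constrained program. Eisner, Kaplan and Soden [3] examined other readings of the probability operator, and Garstka and Wets [4] surveyed the positive and negative results. Later work includes an explicit two-stage solution under a joint constraint [5], and affine optimality theorems for control problems with decomposable action sets [6]. I know of no result that identifies the triangular systems for which the Charnes–Kirby form survives binding sign constraints.

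These systems are identified here for independent random variables. Theorem 1 establishes the form under a condition on the rows that carry a sign constraint. It needs none of the continuity assumptions of [1], and it applies to every rule, optimal or not. Theorem 2 shows, for affine data with a random term in each later period, that the condition cannot be weakened. If bounds on the levels are admitted, every system that violates it has an instance with no piecewise affine optimal rule of any kind.

The second question is how many targets are needed. For the cumulative covering model described in the abstract, Theorems 4 and 5 replace "countably many" by the sharp number $r_t$. When the levels are bounded, either direction of the inequalities and $\beta_t<1$ are allowed. The bound is then $2r_t+1$, provided that the constraints can be met strictly and consecutive prices differ.

The tools are classical. Finite mixtures come from Richter's theorem [7]. The removal of randomization by Lyapunov's theorem follows [8, 9], and multipliers are used as in [10, 11, 12]. Theorem 3 adapts these methods and is not claimed as a new technique. The use of total positivity in inventory theory is due to Karlin [13, 14]; see also Porteus [15]. A multiplier on a chance constraint acts as a lump-sum shortage penalty, for which Aneja and Noori [16] obtained $(s,S)$ policies under nonincreasing demand densities.

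## 2. STATEMENT OF THE PROBLEM

The problem of [1] is to maximize $\sum_{j=1}^n c_jE X_j$ subject to

$$P\Big(\sum_{j\le i}a_{ij}X_j+d_ib_i+\omega_i(b_1,\dots,b_{i-1})\le0\Big)\ge\alpha_i,\qquad P(X_i\ge0)\ge\beta_i,\qquad i=1,\dots,n. \tag{1}$$

The following assumptions are made.

(a) The $a_{ij},d_i,c_i$ are constants of any sign, with $a_{ii}\ne0$ and $d_i\ne0$. The $\alpha_i,\beta_i$ lie in $[0,1]$.

(b) The $b_i$ are independent and have densities.

(c) Each $\omega_i$ is a Borel function with finite mean.

(d) Each $X_j$ is an integrable Borel function of $b_1,\dots,b_{j-1}$. In particular $X_1$ is a constant.

Define the *level* $u_i$ and the *starting level* $y_i$ by

$$u_i=\frac1{a_{ii}}\Big(\sum_{j\le i}a_{ij}X_j+\omega_i\Big),\qquad y_i=u_i-X_i .$$

Write the inverse of the unit triangular matrix $(a_{ij}/a_{ii})$ as $I-M$, and put $\xi=(I-M)(\omega_i/a_{ii})_i$. Then

$$y_i=\sum_{k<i}m_{ik}u_k+\xi_i(b_1,\dots,b_{i-1}).$$

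Let $\gamma=(I-M)^{\mathsf T}c$. The map from $c$ to $\gamma$ is a bijection. Let $\pi_i(v)=P(a_{ii}v+d_ib_i\le0)$, a continuous monotone function. Up to a constant in the objective, Problem 1 is the case $K_i=\mathbb R$ of

$$\text{maximize }\sum_j\gamma_jEu_j\quad\text{subject to}\quad E\pi_i(u_i)\ge\alpha_i,\quad P(u_i\ge y_i)\ge\beta_i,\quad u_i\in K_i, \tag{2}$$

where the $K_i$ are given nonempty closed intervals. Bounds are admitted because Problem 1 is often unbounded: if $n\ge2$, $c_n\ne0$ and both last-period constraints have slack, $X_n$ can be changed at will on an event of small probability. In [1] the ends of the supports play the part of such bounds.

A *rule* is a vector $u$ in which each $u_j$ is an integrable Borel function of $b_1,\dots,b_{j-1}$ with values in $K_j$. Let $I^+=\{i:\beta_i>0\}$. The *outcome* of a rule is the list of the numbers $Eu_j$ and $E\pi_j(u_j)$ for all $j$, and $P(u_j\ge y_j)$ for $j\in I^+$. It determines feasibility and the objective value.

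A rule has *level form* if for each $j\ge2$ there is a countable set $\mathcal S_j$ such that, almost surely,

$$X_j=0\qquad\text{or}\qquad X_j=-\sum_{k<j}\frac{a_{jk}}{a_{jj}}X_k-\frac{\omega_j}{a_{jj}}+S\quad\text{with } S\in\mathcal S_j. \tag{3}$$

The second alternative says that $u_j\in\mathcal S_j$. This is the form of [1] for independent random variables, except that the pieces are Borel sets instead of rectangles. A rule is *piecewise affine* if each $X_j$ agrees almost surely with an affine function of $b$ on each of countably many Borel sets that cover the space.

Call $k$ a *parent* of $i$ if $2\le k<i$ and $m_{ik}\ne0$. Row $i$ is **simple** if it has no parent, or if it has exactly one parent $k$ and $\xi_i$ is a function of $b_k,\dots,b_{i-1}$ alone. When all rows are simple, the parent relation is a forest. Examples are all two-period problems, the stock equation $y_{i+1}=u_i-b_i$, and systems in which one level feeds several later ones.

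Some condition is needed even under the sign conventions of [1]. Let $b_1,b_3$ be uniform on $[0,1]$ and $b_2$ uniform on $[1,2]$. Maximize $E(2X_2+X_3)$ subject to

$$X\ge0,\qquad X_1\le b_1,\qquad X_2\le b_2,\qquad X_2+X_3\le b_1+b_3,$$

all with probability one. The unique solution has $X_2=u_2=b_1$, which contradicts Theorem 3 of [1]. Row 3 is not simple, since $y_3=u_2-b_1$.

## 3. THE sth SUBPROBLEM

The $s$th subproblem is to put $X_s$ into form (3) without changing the outcome. The difficulty is that a change in $u_s$ changes the events on which later sign constraints hold. Later decisions must therefore be changed along with it.

**Lemma 1** (Richter [7]). *The mean of an integrable $\mathbb R^N$-valued function on a probability space is a convex combination of finitely many of its values.*

**Lemma 2.** *Let every row in $I^+$ be simple, and let $s\ge2$. For every rule there is a rule with the same outcome and the same $u_1,\dots,u_{s-1}$ that satisfies (3) for $j=s$. If $s\notin I^+$, the new $u_s$ takes finitely many values almost surely.*

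*Proof.* Let $T$ be the smallest set that contains $s$ and contains each $i\in I^+$ whose parent is in $T$. Write $h=(b_1,\dots,b_{s-1})$. Let $\Psi(h)$ be the vector obtained by integrating, over $b_s,\dots,b_n$ with $h$ fixed, the functions

$$u_j,\quad |u_j|,\quad \pi_j(u_j)\quad(j\in T),\qquad\qquad \mathbf 1\{u_j\ge y_j\}\quad(j\in T\setminus\{s\}).$$

By independence, $\Psi$ is their conditional expectation given $h$. Discard the null set on which it is not finite.

If $s\notin I^+$, take the whole space of $h$ as a single cell. If $s\in I^+$, leave the rule unchanged where $u_s=y_s$. Partition the remainder into countably many Borel cells, each with a rational $q$ such that either $y_s<q<u_s$ throughout the cell or $u_s<q<y_s$ throughout the cell.

Let $C$ be a cell of positive probability. By Lemma 1,

$$E[\Psi\mid C]=\sum_l\theta_l\Psi(h_l)$$

for finitely many points $h_l\in C$ and convex weights $\theta_l$. The law of $h$ has no atoms, so $C$ can be split into Borel sets $C_l$ of probability $\theta_lP(C)$. For $h\in C_l$ and $j\in T$ define

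$$u'_j(h,b_s,\dots,b_{j-1})=u_j(h_l,b_s,\dots,b_{j-1}).$$

In all other cases put $u'_j=u_j$.

Consider $j\in T\setminus\{s\}$. Its parent $k$ lies in $T$, so $k\ge s$, and

$$y_j=m_{j1}u_1+m_{jk}u_k+\xi_j(b_k,\dots,b_{j-1}).$$

Hence on $C_l$ the new $y_j$ is also the old one evaluated at $h_l$. The new conditional vector on $C_l$ is therefore $\Psi(h_l)$, and its integral over $C$ is unchanged. Summing over cells shows that $u'$ is integrable and that all entries of the outcome listed in $\Psi$ are preserved.

The function $y_s$ is unchanged. If $s\in I^+$, then $y_s(h)$ and $u_s(h_l)$ lie on the same sides of $q$ as $y_s(h)$ and $u_s(h)$, so the sign of $X_s$ is preserved. A row in $I^+\setminus T$ has no parent in $T$, so its level and starting level are unchanged.

Thus the whole outcome is preserved. Finally, $u'_s$ takes finitely many values on each cell of positive probability. ∎

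## 4. THE n-PERIOD PROBLEM

**Theorem 1.** *Suppose that every row with $\beta_i>0$ is simple. Then every rule for Problem 2 has the same outcome as some rule in level form. In particular, if there is an optimal rule, there is one in level form.*

*Proof.* Apply Lemma 2 for $s=2,\dots,n$ in this order. Step $s$ does not alter $u_j$ or $y_j$ for $j<s$. ∎

**Corollary 1.** *The rule of Theorem 1 makes $X_j$ a piecewise affine function of $\omega_1,\dots,\omega_j$. If the $\omega_i$ are affine, the rule is piecewise affine.*

*Proof.* Fix the alternative in (3), and the value of $S$, in each period up to $j$. There are countably many such choices, and for each of them (3) is a triangular linear system. ∎

Theorem 1 includes Problem 1 itself. When the sign constraints are dropped, it places no restriction on the matrix.

For the converse, let the $\omega_i$ be affine and assume that $\xi_j$ is nonconstant for every $j\ge2$. This holds, for example, if each such $\omega_j$ involves $b_{j-1}$.

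**Theorem 2.** *Fix $a_{ij}$, $d_i$ and such $\omega_i$, and suppose that some row is not simple.*

*(a) There are $c,\alpha,\beta$ and densities of bounded support for which Problem 1 has an optimal rule, but none in level form.*

*(b) There are such data, with compact $K_j$ and all $\beta_j=1$, for which Problem 2 has an almost surely unique optimal rule, and this rule is not piecewise affine.*

*Proof.* Let row $i$ fail to be simple, let $k$ be its largest parent, and put $m=m_{ik}$. Write $\xi_i=\xi'+\xi''$, with $\xi'$ linear in $b_1,\dots,b_{k-1}$ and $\xi''$ affine in $b_k,\dots,b_{i-1}$.

If $\xi'\ne0$, put $\Lambda=\emptyset$. Otherwise $i$ has another parent $l<k$, and we put $\Lambda=\{l\}$. Call the periods outside $\Lambda\cup\{k,i\}$ *auxiliary*. Then

$$y_i=mu_k+Z+\xi'',\qquad Z=\sum_{j<k}m_{ij}u_j+\xi'.$$

Suppose that the auxiliary levels are constants and that $X_l=0$ for $l\in\Lambda$. Then $Z$ equals $\xi'$ or $m_{il}\xi_l$, up to a constant. Hence:

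(∗) $Z$ is a nonconstant affine function of $b_1,\dots,b_{k-1}$, and $y_k$ is an affine function of them.

*(a)* For $j\ne i$ let $d_jb_j$ be uniform on $[-1,0]$. Choose the probabilities as follows.

- For auxiliary $j$ take $\alpha_j=1$, $\beta_j=0$. This imposes $a_{jj}u_j\le0$.
- Take $\alpha_k=\beta_k=0$. For $l\in\Lambda$ take $\alpha_l=0$, $\beta_l=1$.
- Take $\alpha_i=\beta_i=1$, with $d_ib_i$ uniform on an interval whose right end is $-a_{ii}v$. This imposes $u_i\ge y_i$ and $a_{ii}(u_i-v)\le0$. The constant $v$ is chosen below.

Whatever the earlier levels are, $w=mu_k+Z$ can be any integrable function of $b_1,\dots,b_{k-1}$. Choose $\gamma$ so that, up to a constant, the objective is

$$E\Big[\sum_{j\text{ auxiliary}}a_{jj}u_j-\sum_{l\in\Lambda}X_l+\tfrac12w-u_i\mathbf 1\{a_{ii}<0\}\Big].$$

The two sums and the pair $(w,u_i)$ can be optimized separately. The auxiliary levels and $X_l$ must vanish, so (∗) holds.

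If $a_{ii}>0$, the constraint on $w$ is $w+\xi''\le v$, and the optimum is $w=v-\operatorname{ess\,sup}\xi''$. If $a_{ii}<0$, then $u_i=\max(v,w+\xi'')$, and the unique optimal $w$ is $v$ minus the median of $\xi''$. The median is unique because $\xi''$ is a constant or a sum of independent uniform variables.

In both cases $u_k=(v-\rho-Z)/m$, with $\rho$ a constant independent of $v$. So $u_k$ has no atoms. Choose $v$ so that the affine function $X_k=u_k-y_k$ is not identically zero. Then $P(X_k=0)=0$, and (3) fails.

*(b)* Choose $K_j$ and then the law of $b_j$, for $j=1,\dots,n$ in turn. The earlier choices give a bound $|y_j|\le R_j$ that is valid for all rules. Put

$$K_j=\{R_j\}\ \ (j\text{ auxiliary}),\qquad K_k=[R_k,R_k+2],\qquad K_j=[-R_j,R_j]\ \ (j\in\Lambda\cup\{i\}).$$

The sign constraints outside $\Lambda\cup\{i\}$ then hold automatically.

For $j\notin\{k,i\}$ let $b_j$ be uniform on $[0,1]$ and $\alpha_j=0$. For $j\in\{k,i\}$ choose the law of $b_j$ so that, on $K_j$,

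$$\pi_j(v)=\tfrac12+\eta_jv+g_j(v)/\lambda_j,\qquad g_k(v)=-v^2/2,\quad g_i(v)=-e^v .$$

If $\eta_j$ is small with the sign of $-a_{jj}$, and $\lambda_j>0$ is large, this function is strictly monotone in the required direction and has values in $(0,1)$. It therefore comes from a density of bounded support.

Choose $\gamma$ so that the Lagrangian $L=E[\sum_j\gamma_ju_j+\lambda_k\pi_k(u_k)+\lambda_i\pi_i(u_i)]$ equals, up to a constant,

$$E\Big[\theta u_k-\tfrac12u_k^2-e^{u_i}-Q\sum_{l\in\Lambda}u_l\Big].$$

Here $Q>|m_{il}|e^{R_i}$ if $\Lambda=\{l\}$, and $\theta$ is chosen below.

Maximize $L$ over the rules that satisfy the sign constraints. Necessarily $u_i=y_i$, and then $u_l=y_l$ by the choice of $Q$. Thus (∗) holds, and $u_k$ maximizes over $K_k$ the strictly concave function

$$\theta v-v^2/2-\rho e^{mv+Z},\qquad \rho=Ee^{\xi''}.$$

So $L$ has an almost surely unique maximizer $u^*$. Let $\alpha_k,\alpha_i$ be the probabilities that $u^*$ achieves. For every feasible rule the objective is at most $L-\lambda_k\alpha_k-\lambda_i\alpha_i$, with equality at $u^*$. Hence $u^*$ is the unique optimal rule.

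Let $\varphi(z)$ be the real root $v$ of

$$\theta-v=\rho m e^{mv+z}.$$

It is real analytic by the implicit function theorem. It is not affine: substituting $v=pz+q$ would force both $mp+1=0$ and $p=0$.

Choose $\theta$ so that $\varphi(z_0)=R_k+1$ at some $z_0$ in the support of $Z$. Then $u_k^*=\varphi(Z)$ with positive probability. For every affine function $\ell$, the function $\varphi(Z)-\ell$ is analytic and not identically zero, so it vanishes only on a Lebesgue null set. Since $y_k$ is affine, $X_k^*$ is not piecewise affine. ∎

**Corollary 2.** *For affine $\omega_i$ with $\xi_2,\dots,\xi_n$ nonconstant, the following are equivalent.*

1. *Every row is simple.*
2. *For all $c,\alpha,\beta$ and densities, Problem 1 has an optimal rule in level form whenever it has an optimal rule.*
3. *For all such data and all $K_j$, Problem 2 has a piecewise affine optimal rule whenever it has an optimal rule.*

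## 5. REDUCTION TO ONE-VARIABLE PROBLEMS

In this section all rows are simple, and one of two cases is assumed.

- **Case A.** Every $K_j$ is compact.
- **Case B.** $K_j=\mathbb R$, $\beta_j=1$ and $c_j<0$ for every $j$.

Call a value of $u_1$ *regular* if some rule with this first level satisfies the constraints of periods $2,\dots,n$ in the following way. The chance constraints hold strictly. The sign constraints in $I^+$ hold, and in Case A they hold strictly.

In Case B every value is regular if $a_{jj}<0$ and $\alpha_j<1$ for all $j$. Indeed, take $u_j=\max(y_j,R)$ with $R$ large.

**Lemma 3.** *The outcomes of the rules with a given first level form a convex set.*

*Proof.* Take two such rules and $\theta\in[0,1]$. Let $\Psi,\Psi'$ be their outcomes conditional on $b_1$. Lyapunov's theorem states that the range of a finite nonatomic vector measure is convex. It gives a Borel set $C$ with

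$$E[(\Psi-\Psi')\mathbf 1\{b_1\in C\}]=\theta E[\Psi-\Psi'].$$

Follow the first rule if $b_1\in C$ and the second otherwise. ∎

Fix $u_1$ and multipliers $\lambda_t,\mu_t\ge0$ for $t\ge2$, with $\mu_t=0$ if $\beta_t=0$. In Case B put $\mu_t=\infty$, which means that $v\ge y$ is imposed below. For $t=n,\dots,2$ define

$$H_t(v)=\lambda_t\pi_t(v)+\sum_{i:\ t\text{ is the parent of }i}E\,W_i(m_{i1}u_1+m_{it}v+\xi_i),$$

$$W_t(y)=\max_{v\in K_t}\big[H_t(v)+c_t(v-y)-\mu_t\mathbf 1\{v<y\}\big]. \tag{4}$$

In Case A, induction and Fatou's lemma show that $H_t$ and $W_t$ are upper semicontinuous and that $W_t(y)+c_ty$ is bounded. In Case B both functions are bounded and continuous, and $v-y$ is uniformly bounded at maximizers. In both cases the maximum is attained, and the largest maximizer is a Borel function of $y$.

**Theorem 3.** *Let all rows be simple and assume Case A or Case B.*

*(a) If Problem 2 is feasible, it has an optimal rule in level form.*

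*(b) A feasible rule with regular $u_1$ is optimal among the rules with that first level if and only if there are multipliers, vanishing on its slack constraints, such that for every $t\ge2$ the level $u_t$ almost surely attains the maximum (4) at $y=y_t$.*

*Proof.* Existence is proved in Appendix A, and Theorem 1 then gives (a).

For (b), put

$$L=\sum_{t\ge2}E\big[c_tX_t+\lambda_t\pi_t(u_t)-\mu_t\mathbf 1\{X_t<0\}\big].$$

In Case B only rules with $X_t\ge0$ almost surely for $t\ge2$ are considered, and the last term is omitted. By Lemma 3 and regularity, the multiplier theorem for convex programs applies to the set of outcomes. Optimality is thus equivalent to maximizing $L$ for some multipliers that vanish on the slack constraints.

Let $\Delta_t\ge0$ be the amount by which $u_t$ falls short of the maximum in (4). If $t$ is the parent of $i$, then $\xi_i$ is independent of $u_t$. Hence

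$$EH_t(u_t)=\lambda_tE\pi_t(u_t)+\sum_{i:\ t\text{ is the parent of }i}EW_i(y_i).$$

Summing over $t$ gives

$$L=\sum_{t\ge2\text{ without parent}}EW_t(y_t)-\sum_{t\ge2}E\Delta_t .$$

The first sum depends on the rule only through $u_1$. The second vanishes for the rule that selects the largest maximizers. So a rule maximizes $L$ exactly when all $\Delta_t$ vanish almost surely. ∎

Put $G_t(v)=H_t(v)+c_tv$. The last term in (4) is constant near any $v\ne y$. Therefore, for an optimal rule with regular first level, almost surely

$$X_t=0\quad\text{or}\quad u_t\text{ is a local maximum point of }G_t\text{ on }K_t. \tag{5}$$

## 6. THE NUMBER OF LEVELS

Consider now the *cumulative model*

$$y_1=0,\qquad y_{t+1}=u_t-b_t .$$

Its $t$th constraint compares $X_1+\dots+X_t$ with $b_1+\dots+b_t$. Let $f_t$ and $F_t$ be the density and distribution function of $b_t$. A *covering* row requires the first sum to be at least the second, and has $\pi_t=F_t$. A *packing* row requires the reverse, as in the sign convention of [1], and has $\pi_t=1-F_t$.

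Write $\kappa_t=-c_t$ for the price in period $t$. Put $\kappa_{n+1}=0$ and $W_{n+1}=0$, and define

$$r_t=\min\{r\ge1:\ \kappa_{t+r}\le\kappa_t\ \text{ or }\ t+r=n+1\}.$$

Each $f_t$ is assumed continuous and *strictly totally positive*. This means that $\det[f_t(x_i-z_j)]>0$ whenever $x_1<\dots<x_N$ and $z_1<\dots<z_N$, for every $N$. Normal and logistic densities are examples [14]. Such densities are log-concave, hence bounded with exponentially decaying tails.

We use Case A, or Case B with covering rows only. Here

$$H_t(v)=\lambda_t\pi_t(v)+EW_{t+1}(v-b_t).$$

Put $V_t(y)=W_t(y)-\kappa_ty$ and $\widehat G_t(y)=\sup\{G_t(v):v\in K_t,\ v\ge y\}$. Then

$$V_t(y)=\max\big\{\widehat G_t(y),\ \max_{K_t}G_t-\mu_t\big\},$$

where the second entry is absent in Case B.

Backward induction gives three facts.

- The function $V_t$ is nonincreasing. It is Lipschitz apart from a possible jump at the right end of $K_t$ in Case A.
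- The Stieltjes measure $dW_t$ therefore consists of a bounded density and at most one atom.
- The function $H_t$ has a bounded continuous derivative, and for every constant $\theta$,

$$H_t'-\theta=f_t*\big(dW_{t+1}-\theta\,dy\pm\lambda_t\delta_0\big). \tag{6}$$

In Case B, $H_t$ and $W_t$ are also bounded and nondecreasing. Then $dW_{t+1}$ is a finite measure, and $H_t'\to0$ at $\pm\infty$.

Say that a signed measure has *at most $k$ dips* if it is nonpositive on some union of at most $k$ intervals and nonnegative on the complement. Single points count as intervals, and a function is identified with the measure of which it is the density. Adding an atom of either sign adds at most one dip.

The next lemma is a form of the variation-diminishing property [14]. A proof is given in Appendix B.

**Lemma 4.** *Let $\nu$ consist of a bounded density and finitely many atoms, and have at most $k$ dips. Then $f_t*\nu$ has at most $k$ dips. If $\nu\ne0$, it also has finitely many zeros.*

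The main point is that the maximization (4) also controls dips, and does so for every $\theta$.

**Lemma 5.** *If $\theta\ge\kappa_t$, then $dW_t-\theta\,dy$ has at most one dip. If $\theta<\kappa_t$ and $H_t'-\theta$ has at most $k$ dips, then $dW_t-\theta\,dy$ has at most $k$ dips in Case B, and at most $k+1$ in Case A.*

*Proof.* Drop the index $t$. We have $dW-\theta\,dy=dV+(\kappa-\theta)\,dy$ and $dV\le0$. This gives the first assertion.

Let $\theta<\kappa$, and put $\Omega=\{y\in K:V(y)=G(y)\}$. The function $V$ is locally constant outside $K$. It is also locally constant at each interior point $y$ of $K$ that is not in $\Omega$. Indeed, either $\widehat G(y)>G(y)$ and $\widehat G$ is constant near $y$, or $\widehat G(y)=G(y)<\max_KG-\mu$ and $V$ equals this last constant near $y$.

On $\Omega$ we have $V'=G'$ almost everywhere. So the density of $dW-\theta\,dy$ is $H'-\theta$ on $\Omega$ and $\kappa-\theta>0$ off $\Omega$.

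Let $J$ be one of the $k$ intervals on which $H'-\theta\le0$. There $G'\le\theta-\kappa<0$. We show that $\Omega\cap J$ is an interval. Suppose $y<y'<y''$ lie in $J$, with $y,y''\in\Omega$. Then $y'\in K$, and $G(y')$ is the maximum of $G$ on $[y',y'']$. Moreover $G(y')>G(y'')=V(y'')$. The number $V(y'')$ dominates $G$ on the part of $K$ beyond $y''$, and in Case A it dominates $\max_KG-\mu$. Hence $y'\in\Omega$.

The density is thus nonpositive on the $k$ intervals $\Omega\cap J$ and nonnegative elsewhere. In Case A the atom adds at most one dip. ∎

**Theorem 4.** *Consider the cumulative model with strictly totally positive densities.*

*(a) Let all rows be covering, with $K_t=\mathbb R$, $\beta_t=1$, $\alpha_t<1$ and $\kappa_t>0$. Then an optimal rule exists, and every optimal rule has level form with $|\mathcal S_t|\le r_t$ for $t=2,\dots,n$.*

*(b) Let the $K_t$ be compact, let each row be covering or packing, and let $\kappa_t\ne\kappa_{t+1}$ for $t=2,\dots,n$. Then every optimal rule with regular first level has level form with $|\mathcal S_t|\le2r_t+1$.*

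*Proof.* In (a) the problem is feasible and every first level is regular, so Theorem 3 gives existence. In both parts take the multipliers of Theorem 3. By (5) it suffices to count the local maxima of $G_t$ on $K_t$.

Put $\theta=\kappa_t$ and $r=r_t$. The measure $dW_{t+r}-\theta\,dy$ has at most one dip, by Lemma 5 or because $W_{n+1}=0$. By (6) and Lemma 4, $H'_{t+r-1}-\theta$ has at most two.

For $t<s<t+r$ we have $\kappa_s>\theta$. By Lemmas 5 and 4, passing from $H_s'-\theta$ to $H'_{s-1}-\theta$ adds at most one dip in (a) and at most two in (b). Therefore $G_t'=H_t'-\kappa_t$ has at most $r+1$ dips in (a) and at most $2r$ in (b).

The measure in (6) is nonzero for $\theta=\kappa_t$. In (a) this holds because $dW_{t+1}$ is finite and $\kappa_t>0$. In (b) its density far to the left is $\kappa_{t+1}-\kappa_t\ne0$. So $G_t'$ has finitely many zeros.

Consequently $G_t'$ is negative just to the right of each local maximum other than the right end of $K_t$. It is positive just to the left of each interior local maximum. Distinct local maxima, apart from that end point, thus require distinct dips. This proves (b).

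In (a), $G_t'\to-\kappa_t<0$ at $-\infty$. One further dip therefore lies to the left of all local maxima, and their number is at most $r$. ∎

**Corollary 3.** *In Theorem 4(a), if $r_t=1$, each optimal rule has constants $s_t\le S_t$ such that, almost surely,*

$$X_t=\begin{cases}S_t-y_t,& s_t<y_t<S_t,\\ 0,&\text{otherwise.}\end{cases}$$

*If $\kappa_2\ge\dots\ge\kappa_n$, an optimal rule is almost surely determined by $X_1$.*

*Proof.* If $G_t$ has no local maximum, it is strictly decreasing and $X_t=0$. Otherwise it decreases from $+\infty$, increases up to a point $S_t$, and then decreases, each strictly. Let $s_t<S_t$ be the unique solution of $G_t(s_t)=G_t(S_t)$.

For $y\ne s_t$ the maximizer in (4) is unique and is the one stated. The event $y_t=s_t$ is null, because $y_t=u_{t-1}-b_{t-1}$ has a density. Finally, all optimal rules with the same $X_1$ maximize the same Lagrangian. ∎

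Such a rule buys nothing when the stock is ample. It also buys nothing when the backlog is so large that the period is better left to the permitted failure probability.

**Theorem 5.** *For every $r\ge1$ there is an instance of Theorem 4(a), with normal densities, $n=r+1$ and $r_2=r$, in which every optimal rule needs $r$ levels in period 2.*

*Proof.* Let $b_1$ be standard normal, and let $b_2,\dots,b_n$ be normal with mean 1 and variance $\varepsilon^2$. Put $\kappa_2=1$. Give all other periods a common price greater than $\max\{1,\tfrac r2\max f_2\}$. Then $r_2=r$.

Maximize, over $X\ge0$,

$$L=E\Big[\tfrac12\sum_{t\ge2}F_t(u_t)-\sum_t\kappa_tX_t\Big].$$

Replacing a nonzero $X_j$ with $j\ne2$ by zero strictly increases $L$. The maximizers are therefore the rules with $X_j=0$ for $j\ne2$ in which $u_2$ maximizes

$$G(v)=\tfrac12\sum_{j=1}^r\Phi\Big(\frac{v-j}{\varepsilon\sqrt j}\Big)-v$$

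over $v\ge y_2=-b_1$. Here $\Phi$ is the standard normal distribution function.

Put $\alpha_1=0$, and let $\alpha_2,\dots,\alpha_n$ be the probabilities achieved by one maximizer. They are less than 1. As in the proof of Theorem 2(b), every optimal rule then maximizes $L$.

Let $1\le j\le r$ and let $\varepsilon\to0$. Then

$$G(j+\tfrac1{16})=-\tfrac j2-\tfrac1{16}+o(1),$$

whereas, uniformly on $[j-\frac14,j-\frac1{16}]\cup[j+\frac14,\infty)$,

$$G\le-\tfrac j2-\tfrac14+o(1).$$

For small $\varepsilon$, the event $y_2\in[j-\frac14,j-\frac18]$ thus forces $X_2>0$ and $u_2\in(j-\frac1{16},j+\frac14)$. Each of these $r$ events has positive probability, and the $r$ intervals are disjoint. ∎

Without some hypothesis on the densities there is no finite bound. Take $n=2$, $b_1$ normal, $\kappa_2=\lambda_2=1$, and $f_2=2^j$ on $[j-4^{-j},j]$ for $j\ge1$. Then $G_2(v)=F_2(v)-v$. For $y$ inside the $j$th of these intervals, the unique maximizer over $v\ge y$ is $j$. With $\alpha_2$ chosen as in the last proof, every optimal rule uses all positive integers as levels.

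The bound $2r_t+1$ of Theorem 4(b) is not claimed to be sharp.

## Appendix A. EXISTENCE OF AN OPTIMAL RULE

Take a sequence of feasible rules whose objective values tend to the supremum. The numbers $E|u_j|$ and $E|y_j|$ are bounded along it. In Case B this is because $X_j\ge0$ and $c_j<0$ bound each $EX_j$. Pass to a subsequence along which the first level converges to some $u_1$ and the law of each pair $(y_j,u_j)$ converges weakly to some $\nu_j$.

If $j$ has parent $k$, then $y_j=m_{j1}u_1+m_{jk}u_k+\xi_j$, with $u_k$ and $\xi_j$ independent. This relation between the first marginal of $\nu_j$ and the second marginal of $\nu_k$ persists in the limit. If $j\ge2$ has no parent, the first marginal of $\nu_j$ is the law of $m_{j1}u_1+\xi_j$.

Let $\zeta_2,\dots,\zeta_n$ be independent uniform variables, independent of $b$. By disintegration, choose Borel functions $\psi_j$ with values in $K_j$ such that $\psi_j(y,\zeta_j)$ has the conditional law under $\nu_j$ of the second coordinate given the first. Define recursively $u_j=\psi_j(y_j,\zeta_j)$. By induction, $(y_j,u_j)$ has law $\nu_j$.

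This randomized rule is integrable by Fatou's lemma. It satisfies the constraints, because $\pi_j$ is bounded and continuous and the set $\{(y,v):v\ge y\}$ is closed. Its objective value is at least the supremum, by uniform integrability in Case A and by Fatou's lemma in Case B.

Almost every fixed value of $\zeta$ gives an ordinary rule with first level $u_1$. By Lemmas 1 and 3, the mean of the outcomes of these rules is the outcome of an ordinary rule. That rule is optimal. ∎

## Appendix B. PROOF OF LEMMA 4

Assume $\nu\ne0$ and write $f=f_t$. The intervals of the dips and those of their complement divide the line into consecutive blocks. Discard the blocks of zero mass and merge neighbors of equal sign. This gives

$$\nu=\sum_{j=1}^m\epsilon_j\nu_j,\qquad m\le2k+1 .$$

The $\nu_j$ are nonzero positive measures carried by disjoint intervals in increasing order. The signs $\epsilon_j=\pm1$ alternate, and at most $k$ of them are negative.

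Put $g_j=f*\nu_j$ and $g=f*\nu$. For $x_1<\dots<x_m$,

$$\det[g_j(x_i)]=\int\det[f(x_i-z_j)]\,d\nu_1(z_1)\cdots d\nu_m(z_m)>0 .$$

The same argument shows that all minors of this matrix are positive. Hence the continuous function $g=\sum_j\epsilon_jg_j$ has at most $m-1$ zeros.

If $g$ did not have at most $k$ dips, there would be points $x_1<\dots<x_{2k+1}$ at which its signs are $-,+,\dots,-$. Then $g$ has at least $2k$ zeros. This forces $m=2k+1$, and therefore $\epsilon_1=+1$.

Let $D$ be the determinant above, and let $D_i$ be its minor without row $i$ and column 1. Cramer's rule gives

$$\epsilon_1=\frac1D\sum_i(-1)^{i+1}g(x_i)D_i<0,$$

a contradiction. ∎
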